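# The Landscape of Stochastic Sharpness-Aware Minimization in Fully Connected Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the landscape of the squared loss of a linear network whose weights are perturbed by isotropic normal noise. Clara, Langer, and Schmidt-Hieber showed that, in diagonal networks, this noise balances the layers, induces a fractional penalty, and acts on orthogonal data by shrinkage and thresholding. We extend all three conclusions to fully connected networks, for arbitrary depth, widths, data, and noise level. We also classify the critical points. With at least three layers, every feasible rank has a critical noise level. Below it there is exactly one local minimizer of that rank up to symmetry, and all other critical points of that rank are strict saddles. Above it they are all strict saddles. For equal hidden widths we bound the critical levels from both sides. A weak feature competing with a strong one needs a signal of order $\eta^2$ to survive noise of level $\eta$, compared with $\eta^L$ in a diagonal network of depth $L$.

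## 1 Introduction

Sharpness-aware minimization (Foret et al., 2021) trains a model on a surrogate loss that reflects the behavior of the original loss near the current parameter. One such surrogate is the average of the loss over normal weight perturbations, which also appears in PAC Bayes bounds (Dziugaite and Roy, 2017). Sampling a new perturbation in each gradient step gives *stochastic sharpness-aware minimization* (S-SAM). To know which predictors this method favors, one has to know the critical points of the averaged loss and which of them are stable.

Clara, Langer, and Schmidt-Hieber (2025), cited below as CLS, study this problem for diagonal linear networks. Their main landscape result (CLS, Theorem 2) has three parts. Critical points are balanced. The noise reduces to an explicit penalty on the predictor. For orthonormal data, each coordinate has at most two non-zero critical values, and these exist only above a threshold. The theorem does not say which critical points are local minimizers. For fully connected networks, CLS derive a necessary balancing equation and, at depth three, two commutation relations (CLS, Theorem 10 and Lemma 11).

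The fully connected case is harder because a noisy layer passes each input direction to every output direction. The singular directions of the predictor therefore interact, even for orthonormal data, and the critical point equations do not split into scalar problems. We solve the balancing equation and then analyze the resulting coupled system.

### 1.1 Contributions

For fully connected linear networks with the squared loss, we settle the following questions.

- Which factorizations have the least average sharpness, what penalty do they induce, and what are the critical points? (Theorem 2)
- Which critical points are local minimizers, and how many are there? (Theorem 3)
- How strong must a feature be to survive the noise? (Corollary 4, for equal hidden widths)
- Where does the gradient flow of the averaged loss end? (Corollary 5)

The two theorems allow bottlenecks, rank-deficient inputs, and repeated singular values. Applied to chains of width one, they recover the diagonal theorem of CLS and add information on stability (Corollary 6).

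### 1.2 Related Work

*Weight Noise and Sharpness:* The closest work is CLS, from which we take the moment recursions and the balancing equation of Section 2. With two layers, the noise acts as a weighted ridge penalty (Orvieto et al., 2023). For small noise, the leading term of the average sharpness is a multiple of the Hessian trace. Gatmiry et al. (2023) minimize this term over factorizations for isotropic measurements and obtain a power of the nuclear norm. Xu et al. (2026) describe the minima of least Hessian trace for general input covariance, and Fang et al. (2026) compute the least top Hessian eigenvalue. These works concern exact minima of the original loss. We keep all orders in the noise level and treat every critical point of the averaged loss.

*Landscapes of Linear Networks:* The unregularized landscape was studied by Baldi and Hornik (1989) and classified to second order by Achour et al. (2024). For weight decay and orthogonal inputs, Chen et al. (2025) classify all critical points, and Kamber and Parhi (2026) study uniqueness of the optimal product. Our Theorem 3 has a similar form to the classification of Chen et al., but in their problem each singular value solves its own scalar equation. Global minima under other kinds of noise are studied by Mianjy and Arora (2019) and Ziyin et al. (2022).

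*Techniques:* We use the alignment of singular vectors in classically balanced networks (Arora et al., 2018), and we exclude wrongly ordered singular directions by a rotation, in the spirit of Baldi and Hornik (1989) and Chen et al. (2025). The equivalence of balance and minimality is analogous to the theorem of Kempf and Ness (1979). Following an oriented solution curve is standard in continuation methods (Allgower and Georg, 1990). The main new ingredients are the normal form (7) and Lemmas 7 and 8, which show that the relevant curve can turn in only one direction.

### 1.3 Organization

Section 2 introduces the model and Section 3 states the landscape theorems. Section 4 treats the gradient flow, Section 5 returns to diagonal networks, and Section 6 concludes. All proofs are in Appendices A to C.

### 1.4 Notation

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $A^{\mathsf t}$ is the transpose, and $A^+$ is the pseudo-inverse. A *frame* is a matrix with orthonormal columns. Vectors are bold, and a vector is *ordered* if its entries are non-increasing. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. Sums and products over $\ell$ without a stated range run over the hidden layers $\ell=1,\dots,L-1$.

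## 2 Learning Linear Networks with S-SAM

Fix data $X\in\mathbb R^{d_0\times n}\setminus\{0\}$ and $Y\in\mathbb R^{d_L\times n}$, a depth $L\ge2$, and a noise level $\eta>0$. The parameter is $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, and $W=W_L\cdots W_1$. Let $\widetilde W$ be the product obtained after adding independent $\mathcal N(0,\eta^2)$ noise to all weights. The marginalized loss is
$$
\mathcal L_R(\theta)=\mathbb E\|Y-\widetilde WX\|^2=\|Y-WX\|^2+R(\theta),
$$
where $R\ge0$ is the average sharpness. Set $Y_X=YX^+X$ and $T=\mathbb E\|\widetilde WX\|^2=\|WX\|^2+R$. Then
$$
\mathcal L_R=\|Y\|^2-2\langle Y_X,WX\rangle+T. \tag{1}
$$
We write $y_1\ge y_2\ge\cdots$ for the singular values of the least squares fit $Y_X$. The *rank* of $\theta$ means the rank of $WX$.

As in CLS, start from $Q_0=XX^{\mathsf t}$ and $B_L=I$, and define
$$
Q_\ell=W_\ell Q_{\ell-1}W_\ell^{\mathsf t}+\eta^2q_{\ell-1}I,\qquad B_{\ell-1}=W_\ell^{\mathsf t}B_\ell W_\ell+\eta^2b_\ell I, \tag{2}
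$$
with $q_\ell=\operatorname{Tr}Q_\ell$ and $b_\ell=\operatorname{Tr}B_\ell$. Integrating out one layer at a time gives $T=\operatorname{Tr}Q_L$. We call $\theta$ *balanced* if
$$
Q_\ell/q_{\ell-1}=B_\ell/b_{\ell+1},\qquad \ell=1,\dots,L-1. \tag{3}
$$
Subtracting $\eta^2I$ from both sides gives the equation in Theorem 10 of CLS.

Put $A_1=W_1X$ and $A_\ell=W_\ell$ for $\ell\ge2$. The loss depends on $\theta$ only through these matrices, and $A_1$ ranges over all matrices whose rows lie in the row space of $X$. This change of variables is linear and onto, so it preserves critical points, local minimizers, and strict saddles.

**Lemma 1.**

(a) *There is $c>0$, independent of $\theta$, with $T\ge c\|A_\ell\|^2$ for $1\le\ell\le L$. Both $T$ and $\mathcal L_R$ are coercive in $(A_1,\dots,A_L)$.*

(b) *If $\theta$ is a critical point of $\mathcal L_R$, or minimizes $R$ among the parameters with the same $WX$, then $\theta$ is balanced.*

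Part (b) is essentially Theorem 10 of CLS. We include its short proof.

## 3 Landscape of the Marginalized Loss

### 3.1 Critical Points

The solutions of (3) are described by one positive number per singular direction. Let $0\le r\le\min\{\operatorname{rank}X,d_1,\dots,d_L\}$ and $\boldsymbol\mu\in\mathbb R_{>0}^r$. For each hidden layer define $p_\ell>0$ and $x_{\ell i}>1$ by
$$
x_{\ell i}(x_{\ell i}-1)=p_\ell\mu_i,\qquad p_\ell=d_\ell-r+\sum_{i=1}^rx_{\ell i}. \tag{4}
$$
Thus $x_{\ell i}=\chi(p_\ell\mu_i)$ with $\chi(t)=(1+\sqrt{1+4t})/2$. The function $p\mapsto\big(d_\ell-r+\sum_i\chi(p\mu_i)\big)/p$ decreases from $\infty$ to $0$ with negative derivative. Hence (4) has a unique solution, which is smooth in $\boldsymbol\mu$. Set
$$
K=\eta^{2L}d_L\|X\|^2,\qquad N=K\prod_\ell p_\ell,\qquad s_i=\sqrt K\,\mu_i^{L/2}\prod_\ell\frac{p_\ell}{x_{\ell i}},\qquad f_i=\mu_i^{1-L/2}\prod_\ell x_{\ell i}. \tag{5}
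$$
These quantities satisfy
$$
\sqrt Kf_is_i=N\mu_i,\qquad s_i=\sqrt Kf_i\prod_\ell\Big(1-\frac1{x_{\ell i}}\Big). \tag{6}
$$

We say that $\theta$ has *normal form* with vector $\boldsymbol\mu$ if there are frames $U_0,\dots,U_L$ with $r$ columns, those of $U_0$ lying in the row space of $X$, such that
$$
A_\ell=U_\ell\operatorname{diag}(a_{\ell1},\dots,a_{\ell r})U_{\ell-1}^{\mathsf t},\qquad \ell=1,\dots,L, \tag{7}
$$
with positive entries given by
$$
a_{1i}^2=\eta^2\|X\|^2\frac{p_1\mu_i}{x_{1i}},\qquad a_{\ell i}^2=\eta^2\frac{p_{\ell-1}p_\ell\mu_i}{x_{\ell-1,i}\,x_{\ell i}}\quad(1<\ell<L),\qquad a_{Li}^2=\eta^2d_L\frac{p_{L-1}\mu_i}{x_{L-1,i}}. \tag{8}
$$
In this case $WX=U_L\operatorname{diag}(\mathbf s)U_0^{\mathsf t}$. For $r=0$, the normal form means that all $A_\ell$ vanish.

**Theorem 2.** *For every depth $L\ge2$, all widths, and all data, the following hold.*

(a) *A parameter is balanced if and only if it has normal form, and if and only if it minimizes $R$ among the parameters with the same $WX$.*

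(b) *The map $\boldsymbol\mu\mapsto\mathbf s$ is a diffeomorphism of $\mathbb R^r_{>0}$. If $WX$ has non-zero singular values $\mathbf s$, then the least average sharpness over its factorizations is $\Phi(\mathbf s)-\|\mathbf s\|_2^2$, where*
$$
\Phi(\mathbf s)=N\Big(1+\sum_i\mu_i\Big),\qquad \frac{\partial\Phi}{\partial s_i}=2\sqrt Kf_i .
$$

(c) *A parameter is a critical point of $\mathcal L_R$ if and only if it has normal form and*
$$
Y_XU_0=\sqrt K\,U_L\operatorname{diag}(\mathbf f),\qquad Y_X^{\mathsf t}U_L=\sqrt K\,U_0\operatorname{diag}(\mathbf f).
$$

By part (c) and (6), a critical point selects $r$ singular pairs of $Y_X$, shrinks their singular values by the factors $\prod_\ell(1-1/x_{\ell i})$, and discards the remaining pairs. For $L=2$, each selected value is lowered by $\sqrt K$. In that case $R$ is a weight decay penalty on $(A_1,A_2)$ plus a constant, and the landscape is known (see Chen et al., 2025). From now on we take $L\ge3$.

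### 3.2 Local Minimizers

Let $r_*=\min\{\operatorname{rank}Y_X,d_1,\dots,d_{L-1}\}$. By Theorem 2(c), no critical point has larger rank. Call a normal form *leading* if, for each $i\le r$, the $i$th columns of $U_L$ and $U_0$ form a singular pair of $Y_X$ for the value $y_i$.

**Theorem 3.** *Let $L\ge3$. The critical points of rank zero are local minimizers of $\mathcal L_R$. There are noise levels $\eta_1\ge\dots\ge\eta_{r_*}>0$ such that the following hold for $1\le r\le r_*$.*

(a) *If $\eta<\eta_r$, there is a unique ordered vector $\boldsymbol\mu^{(r)}$ such that the local minimizers of rank $r$ are exactly the leading normal forms with vector $\boldsymbol\mu^{(r)}$. All other critical points of rank $r$ are strict saddles.*

(b) *If $\eta=\eta_r$, the critical points of rank $r$ with positive semi-definite Hessian are exactly the leading normal forms of one ordered vector. They are not local minimizers.*

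(c) *If $\eta>\eta_r$, every critical point of rank $r$ is a strict saddle.*

Up to the choice of frames, there is thus one local minimizer for each rank $0,1,\dots,\#\{r:\eta<\eta_r\}$, and there are no others. By (1) and (6), their losses are $\|Y\|^2+N(1-\sum_i\mu_i)$. The global minimum is the smallest of these at most $r_*+1$ numbers.

The formulas simplify when all hidden widths equal $m$. Then $p_\ell=p$ and $t_i=1-1/x_{\ell i}$ do not depend on $\ell$. With $\nu=L/2-1$, a leading normal form is critical exactly when
$$
y_i\,t_i^{\nu}(1-t_i)=\sqrt K\,p^{\nu}\quad(i\le r),\qquad p=m-r+\sum_{i=1}^r\frac1{1-t_i}, \tag{9}
$$
and then $s_i=t_i^{L-1}y_i$. For fixed $p$, each equation has at most two roots $t_i$. Under weight decay, choosing a smaller root always gives a saddle (Chen et al., 2025). Here this rule fails. The proof of Theorem 3 shows that, if $y_{r-1}>y_r$ and $\eta$ is just below $\eta_r$, the local minimizer uses the smaller root in its weakest direction.

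**Corollary 4.** *Let $L\ge3$ and $d_1=\dots=d_{L-1}=m$. For $1\le r\le r_*$,*
$$
\eta_r^L\sqrt{d_L}\,\|X\|=\frac2L\Big(1-\frac2L\Big)^{\nu}\frac{y_r}{\bar p^{\,\nu}}
$$
*for a number $\bar p$ satisfying*
$$
m-r+1+\frac L2\sum_{i<r}\frac{y_i}{y_r}\ \le\ \bar p\ \le\ m-r+\frac L2+\frac{eL}2\sum_{i<r}\frac{y_i}{y_r}.
$$

Fix the architecture and $\|X\|$. The first direction can be retained once $y_1$ exceeds a multiple of $\eta^L$, as in the diagonal model. A later direction needs $y_r$ to exceed a quantity of order $\eta^2y_1^{1-2/L}$. Strong features therefore raise the threshold for weak ones, which does not happen in a diagonal network with orthogonal data.

## 4 Convergence of the Gradient Flow

The mean dynamics of S-SAM is the gradient flow of $\mathcal L_R$. Theorem 3 identifies its typical limits.

**Corollary 5.** *Let $L\ge3$ and $\eta\notin\{\eta_1,\dots,\eta_{r_*}\}$. From Lebesgue almost every initial value, the gradient flow of $\mathcal L_R$ converges to one of the local minimizers in Theorem 3.*

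## 5 Diagonal Linear Networks

Suppose several fully connected branches, each with its own inputs, have their outputs added. Their perturbations are independent, so the average sharpness is the sum of the branch penalties. With the other branches fixed, each branch has the loss of Section 2 with $Y$ replaced by a partial residual. Theorem 2 therefore characterizes the critical points of such networks as well.

A diagonal network is the case of $d_0$ branches of width one. Let $X_j\ne0$ be the rows of $X$, let $w_j=w_{Lj}\cdots w_{1j}$, and put
$$
\hat w_j=\Big\langle Y-\sum_{k\ne j}w_kX_k,\ X_j\Big\rangle\Big/\|X_j\|^2 .
$$
At width one, (4) gives $p_\ell=x_{\ell1}=1+\mu$. Then (8) gives $w_{\ell j}^2=\eta^2\mu$ for all layers, and $\Phi=\|X_j\|^2(|w_j|^{2/L}+\eta^2)^L$. These are the balancing condition and the penalty in Theorem 2(a) and (b) of CLS.

**Corollary 6.** *Consider a diagonal network with $L\ge3$ and any design with non-zero rows.*

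(a) *A parameter is critical if and only if, for each $j$, either all $w_{\ell j}$ vanish or there is $\mu_j>0$ with*
$$
w_{1j}^2=\dots=w_{Lj}^2=\eta^2\mu_j,\qquad \hat w_j=\operatorname{sign}(w_j)\,\eta^L(1+\mu_j)^{L-1}\mu_j^{1-L/2}.
$$

(b) *At a local minimizer, every non-zero coordinate satisfies $|w_j|>(1-2/L)^{L/2}\eta^L$.*

(c) *If the rows $X_j$ are orthogonal, every critical point with the property in (b) is a local minimizer. There are then exactly $2^k$ locally optimal predictors, where $k$ counts the indices with $|\hat w_j|>(2-2/L)^{L-1}(1-2/L)^{1-L/2}\eta^L$.*

The threshold in (c) is the one in Theorem 2(c) of CLS. Of the two non-zero solutions found there, only the larger in absolute value is stable.

## 6 Conclusion and Outlook

Balancing, the reduction to a penalty on the predictor, and shrinkage-thresholding all extend to fully connected linear networks. Although the noise couples the singular directions, each rank has at most one local minimizer up to symmetry.

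Our results concern the marginalized loss and its gradient flow. We do not prove that the stochastic recursion avoids the strict saddles. We also leave open whether (3) is approached at an explicit exponential rate, as CLS show for diagonal networks.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

By (2),
$$
\operatorname{Tr}(B_\ell Q_\ell)=\operatorname{Tr}(B_\ell W_\ell Q_{\ell-1}W_\ell^{\mathsf t})+\eta^2b_\ell q_{\ell-1}=\operatorname{Tr}(B_{\ell-1}Q_{\ell-1}),
$$
so all these expressions equal $T$. For $\ell\ge1$, the matrices $Q_\ell$ and $B_\ell$ dominate a fixed positive multiple of the identity. This gives $T\ge c\|A_\ell\|^2$. Since $\|WX\|^2\le T$, we also have $\mathcal L_R\ge(\sqrt T-\|Y\|)^2$, which proves (a).

Neither $B_\ell$ nor $Q_{\ell-1}$ depends on $W_\ell$. Hence
$$
\nabla_{W_\ell}T=2B_\ell W_\ell Q_{\ell-1},\qquad \nabla_{A_1}T=2B_1A_1. \tag{10}
$$
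Replacing $(W_\ell,W_{\ell+1})$ by $(e^{tC}W_\ell,W_{\ell+1}e^{-tC})$ leaves $W$ unchanged. Under either hypothesis in (b), the derivative of $T$ at $t=0$ vanishes for every square matrix $C$. Therefore
$$
B_\ell W_\ell Q_{\ell-1}W_\ell^{\mathsf t}=W_{\ell+1}^{\mathsf t}B_{\ell+1}W_{\ell+1}Q_\ell .
$$
By (2), this reads $B_\ell(Q_\ell-\eta^2q_{\ell-1}I)=(B_\ell-\eta^2b_{\ell+1}I)Q_\ell$, which is (3). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2

*Balanced parameters have normal form.* For each hidden layer let
$$
P_\ell=\frac{Q_\ell}{\eta^2q_{\ell-1}}=\frac{B_\ell}{\eta^2b_{\ell+1}}\succeq I,\qquad p_\ell=\operatorname{Tr}P_\ell,\qquad H_\ell=(P_\ell/p_\ell)^{1/2}.
$$
Then $Q_\ell/q_\ell=B_\ell/b_\ell=H_\ell^2$. Define
$$
M_1=\frac{H_1A_1}{\eta\|X\|},\qquad M_\ell=\frac{H_\ell A_\ell H_{\ell-1}}{\eta}\quad(1<\ell<L),\qquad M_L=\frac{A_LH_{L-1}}{\eta\sqrt{d_L}}.
$$
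The two recursions in (2) give
$$
M_\ell M_\ell^{\mathsf t}=(P_\ell^2-P_\ell)/p_\ell=M_{\ell+1}^{\mathsf t}M_{\ell+1}.
$$
Take a compact singular value decomposition $M_1=U_1\operatorname{diag}(\boldsymbol\mu)^{1/2}U_0^{\mathsf t}$. By induction, $U_{\ell+1}=M_{\ell+1}U_\ell\operatorname{diag}(\boldsymbol\mu)^{-1/2}$ is a frame and $M_{\ell+1}=U_{\ell+1}\operatorname{diag}(\boldsymbol\mu)^{1/2}U_\ell^{\mathsf t}$. Since $t\mapsto t^2-t$ has inverse $\chi$ on $[1,\infty)$,
$$
P_\ell=I+U_\ell\operatorname{diag}\big(\chi(p_\ell\mu_i)-1\big)_{i\le r}\,U_\ell^{\mathsf t}. \tag{11}
$$
Taking traces gives (4). Solving for $A_\ell$ gives (7) and (8).

*Normal forms are balanced.* Given a normal form, define $P_\ell$ by (11). Forward induction in (2), using $p_\ell\mu_i/x_{\ell i}=x_{\ell i}-1$, gives $Q_\ell=\eta^2q_{\ell-1}P_\ell$. Backward induction gives $B_\ell=\eta^2b_{\ell+1}P_\ell$. So (3) holds. Taking traces shows that $\eta^2b_\ell q_{\ell-1}=N$ for $1\le\ell\le L$. Substituting into $T=\operatorname{Tr}Q_L$ and (10) yields
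$$
T=N\Big(1+\sum_i\mu_i\Big),\qquad \nabla_{A_\ell}T=2U_\ell\operatorname{diag}(N\mu_i/a_{\ell i})_{i\le r}\,U_{\ell-1}^{\mathsf t}. \tag{12}
$$

*The map $\boldsymbol\mu\mapsto\mathbf s$.* Given $\mathbf s\in\mathbb R^r_{>0}$, choose a product $WX$ with these non-zero singular values. By Lemma 1, $T$ attains its minimum over the factorizations of this product at a balanced parameter. That parameter has normal form. Since the map commutes with permutations, it is onto.

Next consider (7) with arbitrary entries $a_{\ell i}\ge0$. Complete each frame to an orthonormal basis. In these bases $Q_1,\dots,Q_L$ are diagonal, and (2) shows that $T$ is a polynomial in the $a_{\ell i}^2$ with non-negative coefficients that do not depend on the frames. It is affine in each $a_{\ell i}^2$. By Lemma 1(a), each monomial $a_{\ell i}^2$ has coefficient at least $c$.

It follows that $T$ has a positive definite Hessian in the variables $\log a_{\ell i}$. On the affine space given by $\sum_{\ell=1}^L\log a_{\ell i}=\log s_i$, it is coercive and has a unique critical point, which depends smoothly on $\mathbf s$. By (12), a normal form satisfies
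$$
\partial T/\partial\log a_{\ell i}=2N\mu_i\qquad\text{for all }\ell,
$$
so its entries are this critical point. They determine $\boldsymbol\mu$ smoothly, through $x_{1i}=1+a_{1i}^2/(\eta^2\|X\|^2)$ and (4). The map is therefore injective and has a smooth inverse.

All balanced factorizations of a given $WX$ now have the same value $T=\Phi(\mathbf s)$. One of them is a minimizer, so all are. This proves (a). The chain rule gives $\mathrm d\Phi=\sum_i2N\mu_i\,\mathrm d\log s_i$, and (6) completes the proof of (b).

*Critical points.* By Lemma 1, only normal forms need to be considered. Put $\Lambda=\sqrt KU_L\operatorname{diag}(\mathbf f)U_0^{\mathsf t}$. Equations (1), (6), and (12) give
$$
\nabla_{A_\ell}\mathcal L_R=2(A_L\cdots A_{\ell+1})^{\mathsf t}(\Lambda-Y_X)(A_{\ell-1}\cdots A_1)^{\mathsf t}.
$$
For $\ell=L$ this vanishes exactly when $(\Lambda-Y_X)U_0=0$. For $\ell=1$ it vanishes exactly when $U_L^{\mathsf t}(\Lambda-Y_X)=0$. These two conditions make all other gradients vanish, which proves (c). ∎

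### B.2 The Reduced System

Fix $L\ge3$ and $1\le r\le r_*$. On leading normal forms, $\mathcal L_R$ equals $\|Y\|^2+F(\mathbf s)$, where
$$
F(\mathbf s)=\Phi(\mathbf s)-2\sum_{i\le r}y_is_i.
$$
Put $v_i=\log\mu_i$, $G_i(\mathbf v)=2\log f_i$, and $h=-\log K$. We call $h$ the *height*. The equation $\nabla F=0$ becomes
$$
G_i(\mathbf v)=h+2\log y_i,\qquad i=1,\dots,r. \tag{13}
$$
Define
$$
\gamma_{\ell i}=\frac1{2x_{\ell i}-1}=\frac1{\sqrt{1+4p_\ell\mu_i}},\qquad \Gamma_i=\sum_\ell\gamma_{\ell i},\qquad c_\ell=\Big(1-\sum_i\mu_i\gamma_{\ell i}\Big)^{-1}.
$$
We have $\mu_i\gamma_{\ell i}=x_{\ell i}(1-\gamma_{\ell i})/(2p_\ell)$ and $\sum_ix_{\ell i}\le p_\ell$. Hence $1<c_\ell<2$.

Dots denote derivatives along a straight line with direction $\dot{\mathbf v}$. Write
$$
\pi_\ell=\dot p_\ell/p_\ell,\qquad \Pi=\sum_\ell\pi_\ell,\qquad z_{\ell i}=\dot v_i+\pi_\ell,\qquad u_i=\dot v_i+\Pi .
$$
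Differentiating (4) gives $\dot x_{\ell i}=p_\ell\mu_i\gamma_{\ell i}z_{\ell i}=\tfrac12x_{\ell i}(1-\gamma_{\ell i})z_{\ell i}$. Summing over $i$,
$$
\pi_\ell=\sum_i\mu_i\gamma_{\ell i}z_{\ell i}=c_\ell\sum_i\mu_i\gamma_{\ell i}\dot v_i. \tag{14}
$$
In particular, $|\pi_\ell|\le\|\dot{\mathbf v}\|_\infty$. The Jacobian $J$ of $G$ satisfies
$$
(J\dot{\mathbf v})_i=(1-\Gamma_i)\dot v_i+\sum_\ell(1-\gamma_{\ell i})\pi_\ell=u_i-\sum_\ell\gamma_{\ell i}z_{\ell i}. \tag{15}
$$
By (6), $2\dot s_i/s_i=u_i+\sum_\ell\gamma_{\ell i}z_{\ell i}$. Together with Theorem 2(b), this gives
$$
\dot{\mathbf s}^{\mathsf t}\,\nabla^2F\,\dot{\mathbf s}=\frac N2\sum_i\mu_i\Big[u_i^2-\Big(\sum_\ell\gamma_{\ell i}z_{\ell i}\Big)^2\Big]. \tag{16}
$$
Moreover, $\nabla^2F\cdot D_{\mathbf v}\mathbf s=\sqrt K\operatorname{diag}(\mathbf f)J$. The determinant of $D_{\mathbf v}\mathbf s$ never vanishes. It is positive, because $2D_{\mathbf v}\log\mathbf s\to LI$ as $\boldsymbol\mu\to\mathbf 0$. Thus $\det\nabla^2F$ and $\det J$ have the same sign.

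To compare coordinates at a given point, freeze the $p_\ell$ and set
$$
\psi(t)=2\sum_\ell\log\chi(p_\ell e^t)-(L-2)t.
$$
Then
$$
G_i=\psi(v_i),\qquad \psi'(v_i)=1-\Gamma_i,\qquad \psi''(t)=2e^t\sum_\ell p_\ell(1+4p_\ell e^t)^{-3/2}>0. \tag{17}
$$

The next lemma shows that, in the directions relevant to us, all $p_\ell$ move together, however different the widths are.

**Lemma 7.** *Suppose $|1-\Gamma_i|\,|\dot v_i|\le\sum_\ell|\pi_\ell|$ for every $i$. Then the $\pi_\ell$ are all positive, all negative, or all zero.*

*Proof.* Suppose they are neither all positive nor all negative. Let $j$ be a layer with minimal $p_j$. By (14) and the intermediate value theorem, there is $p\ge p_j$ with
$$
\sum_i\frac{\mu_i\dot v_i}{\sqrt{1+4p\mu_i}}=0. \tag{18}
$$
Since $L-1\ge2$, there is $\mu_*>0$ with $\sum_\ell(1+4p_\ell\mu_*)^{-1/2}=1$. For given $\ell$ and $i$, abbreviate
$$
\alpha=\sqrt{1+4p_\ell\mu_i},\quad \alpha_*=\sqrt{1+4p_\ell\mu_*},\quad \beta=\sqrt{1+4p\mu_i},\quad \beta_*=\sqrt{1+4p\mu_*}.
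$$
The ratio $\beta_*/\alpha_*$ does not depend on $i$. Subtracting a multiple of (18) from (14) gives
$$
\pi_\ell=c_\ell\sum_i\mu_iD_{\ell i}\dot v_i,\qquad D_{\ell i}=\frac1\alpha-\frac{\beta_*}{\alpha_*\beta}.
$$
The identity $\alpha_*^2\beta^2-\alpha^2\beta_*^2=(p/p_\ell-1)(\alpha^2-\alpha_*^2)$ shows that
$$
|D_{\ell i}|=\kappa\,\Big|\frac1\alpha-\frac1{\alpha_*}\Big|,\qquad \kappa=\Big|\frac p{p_\ell}-1\Big|\,\frac{\alpha+\alpha_*}{\beta(\alpha_*\beta+\alpha\beta_*)}.
$$
If $p\le p_\ell$, then $\kappa\le1/\beta$. If $p>p_\ell$, use $p/p_\ell\le\beta^2/(\alpha^2-1)$ and $\alpha+\alpha_*\le(\alpha+1)\alpha_*$ to get $\kappa\le1/(\alpha-1)$. Both $\alpha$ and $\beta$ are at least $2x_{ji}-1$, so in either case
$$
\kappa\le\frac1{2(x_{ji}-1)}=\frac{x_{ji}}{2p_j\mu_i}.
$$
For fixed $i$, the differences $1/\alpha-1/\alpha_*$ have the same sign for all $\ell$, and they sum to $\Gamma_i-1$. Therefore
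$$
\sum_\ell|\pi_\ell|\le\frac{\max_\ell c_\ell}2\sum_i\frac{x_{ji}}{p_j}\,|1-\Gamma_i|\,|\dot v_i|\le\frac{\max_\ell c_\ell}2\sum_\ell|\pi_\ell|.
$$
As $\max_\ell c_\ell<2$, all $\pi_\ell$ vanish. ∎

For $\tau\in[0,1]$ define $J_\tau$ by $(J_\tau\dot{\mathbf v})_i=(1-\Gamma_i)\dot v_i+\tau\sum_\ell(1-\gamma_{\ell i})\pi_\ell$, so that $J_1=J$.

**Lemma 8.** *Suppose $\Gamma_i<1$ for all $i<r$, and $J_\tau\dot{\mathbf v}=\mathbf 0$ with $\tau\in(0,1]$ and $\dot{\mathbf v}\ne\mathbf 0$.*

(a) *The kernel of $J_\tau$ is one-dimensional and $\Gamma_r>1$. After possibly replacing $\dot{\mathbf v}$ by $-\dot{\mathbf v}$, all $\pi_\ell$ are positive, $\dot v_r>0$, and $\dot v_i<0$ for $i<r$.*

(b) *Let $\tau=1$, choose the sign as in (a), and put $\omega_i=\mu_iu_i$. Then $\boldsymbol\omega^{\mathsf t}J=0$, and*
$$
\sum_i\omega_i>0,\qquad \sum_i\omega_i(1-\gamma_{\ell i})>0\ \text{ for each }\ell,\qquad \sum_i\omega_i\ddot G_i>0.
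$$

*Proof.* (a) Lemma 7 applies. If all $\pi_\ell$ vanished, then $\dot v_i=0$ for $i<r$, and (14) would give $\dot v_r=0$. So we may take all $\pi_\ell$ positive. The equations with $i<r$ give $\dot v_i<0$. Then (14) gives $\dot v_r>0$, and the last equation gives $\Gamma_r>1$. The linear functional $\pi_1$ is injective on the kernel, so the kernel is one-dimensional.

(b) Put $\delta_\ell=\Pi-\pi_\ell>0$, so that $u_i=z_{\ell i}+\delta_\ell$. By (15), $u_i=\sum_\ell\gamma_{\ell i}z_{\ell i}$. With (14), this gives
$$
\sum_i\omega_i=\Pi,\qquad \sum_i\omega_i(1-\gamma_{\ell i})=\Pi-\pi_\ell-\delta_\ell\sum_i\mu_i\gamma_{\ell i}=\frac{\delta_\ell}{c_\ell}. \tag{19}
$$
Both are positive. It also follows that
$$
(\boldsymbol\omega^{\mathsf t}J)_i=\mu_i\Big[(1-\Gamma_i)u_i+\sum_\ell\gamma_{\ell i}\delta_\ell\Big]=0.
$$

For the last inequality, use $\dot\gamma_{\ell i}=-\frac12\gamma_{\ell i}(1-\gamma_{\ell i}^2)z_{\ell i}$ to differentiate (15) and (14):
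$$
\ddot G_i=\sum_\ell\Big[\tfrac12\gamma_{\ell i}(1-\gamma_{\ell i}^2)z_{\ell i}^2+(1-\gamma_{\ell i})\dot\pi_\ell\Big],
$$
$$
\frac{\dot\pi_\ell}{c_\ell}=\sum_i\mu_i\gamma_{\ell i}z_{\ell i}\dot v_i-\frac12\sum_i\mu_i\gamma_{\ell i}(1-\gamma_{\ell i}^2)z_{\ell i}^2 .
$$
Set $\zeta_{\ell i}=\mu_i\gamma_{\ell i}z_{\ell i}$. Combining these formulas with (19), $u_i-\delta_\ell=z_{\ell i}$, and $1-\gamma_{\ell i}^2=4p_\ell\mu_i\gamma_{\ell i}^2$ gives
$$
\sum_i\omega_i\ddot G_i=\sum_\ell\Big[2p_\ell\sum_i\frac{\zeta_{\ell i}^3}{\mu_i}+\delta_\ell\sum_i\zeta_{\ell i}\dot v_i\Big]. \tag{20}
$$
For $i<r$ we have
$$
-\dot v_i=\sum_\ell\frac{1-\gamma_{\ell i}}{1-\Gamma_i}\,\pi_\ell\ge\Pi,
$$
so $\zeta_{\ell i}<0$. Also $\zeta_{\ell r}>0$. Every product $\zeta_{\ell i}\dot v_i$ is thus positive.

By (14), $\sum_i\zeta_{\ell i}=\pi_\ell>0$, so $\zeta_{\ell r}>\sum_{i<r}|\zeta_{\ell i}|$. Finally, $\Gamma_r>1>\Gamma_i$ implies $\mu_r<\mu_i$ for $i<r$. Hence $\zeta_{\ell r}^3/\mu_r>\sum_{i<r}|\zeta_{\ell i}|^3/\mu_i$, and (20) is positive. ∎

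We now turn this local information into a count of solutions.

**Lemma 9.** *There is $h_r\in\mathbb R$ such that (13) has an ordered solution with $\nabla^2F\succeq0$ if and only if $h\ge h_r$. This solution is unique and continuous in $h$. For $h>h_r$, it satisfies $\nabla^2F\succ0$ and $\Gamma_i<1$ for $i<r$.*

*Proof.* We distinguish two cases and define a set $\mathcal C$ of solutions $(\mathbf v,h)$ of (13) in each.

- *Case I:* $r=1$ or $y_{r-1}>y_r$. Let $\mathcal C$ consist of the solutions with $\Gamma_i<1$ for all $i<r$.
- *Case II:* $y_{r-1}=y_r$. Let $\mathcal C$ consist of the solutions with $\Gamma_i\le1$ for all $i$.

In Case I, the strict convexity in (17) shows that $\mathcal C$ is exactly the set of ordered solutions. In Case II, all $v_i$ lie in the region where $\psi$ increases strictly. Points of $\mathcal C$ are then ordered, with $v_i=v_j$ exactly when $y_i=y_j$. In both cases $\mathcal C$ is closed.

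*Step 1: Every ordered solution with $\nabla^2F\succeq0$ lies in $\mathcal C$.* Only Case II needs an argument. Since $\Gamma_1\le\dots\le\Gamma_r$, we must exclude $\Gamma_r>1$. Suppose that it holds.

If $v_{r-1}=v_r$, take $\dot{\mathbf v}=(0,\dots,0,1,-1)^{\mathsf t}$. All $\pi_\ell$ vanish, and (16) equals $N\mu_r(1-\Gamma_r^2)<0$, a contradiction.

Otherwise $v_{r-1}>v_r$ and $\psi(v_{r-1})=\psi(v_r)$. Then $\Gamma_i<1$ for $i<r$, and $\det J_0<0$. Since $\det J_1\ge0$, some $J_\tau$ with $\tau\in(0,1]$ is singular. Take its null vector as in Lemma 8(a). Because $\pi_1>0$ and $\mu/(1+4p_1\mu)$ increases in $\mu$, equation (14) gives
$$
\sqrt{\mu_r}\,\dot v_r>\sqrt{\mu_{r-1}}\,|\dot v_{r-1}|.
$$
Because $\gamma_{\ell r}>\gamma_{\ell,r-1}$, the last two equations of $J_\tau\dot{\mathbf v}=\mathbf 0$ give $(\Gamma_r-1)\dot v_r<(1-\Gamma_{r-1})|\dot v_{r-1}|$. Together,
$$
\psi'(v_r)^2/\mu_r<\psi'(v_{r-1})^2/\mu_{r-1}. \tag{21}
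$$
For $\min\psi<\lambda\le\psi(v_r)$, let $t_-(\lambda)<t_+(\lambda)$ solve $\psi(t)=\lambda$. By (17), $e^{-t}\psi''(t)$ decreases, so
$$
\psi''(t_+)\le e^{t_+-t_-}\psi''(t_-)\le(\mu_{r-1}/\mu_r)\,\psi''(t_-).
$$
The derivative of $\psi'(t_\pm)^2$ with respect to $\lambda$ is $2\psi''(t_\pm)$. Integrating from $\min\psi$ to $\psi(v_r)$ contradicts (21).

*Step 2: $\mathcal C$ is non-empty.* Fix leading frames and minimize $\mathcal L_R$ over all $a_{\ell i}\ge0$ in (7). Up to a constant, the objective is $\sum_{i\le r}(s_i-y_i)^2+R$, where $s_i=\prod_{\ell=1}^La_{\ell i}$. At the point $a_{\ell i}=y_i^{1/L}$, this tends to zero as $\eta\to0$. For small $\eta$, a minimizer therefore has all $s_i>0$, and its $\mathbf s$ minimizes $F$ on $\mathbb R^r_{>0}$. As $\Phi$ is symmetric, sorting $\mathbf s$ does not increase $F$. Step 1 now gives a point of $\mathcal C$.

*Step 3: Compactness and large heights.* Write $\asymp$ for equality up to positive factors that are bounded above and below in terms of the depth, the widths, and $y_1,\dots,y_r$, locally uniformly. Let $\mathbf v$ be ordered and put $\varrho=1+\mu_1$. From $x_{\ell1}\le p_\ell\le d_\ell x_{\ell1}$ and (4) we get $\varrho\le p_\ell\le d_\ell^2\varrho$. Every ordered solution thus satisfies
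$$
e^h\asymp\varrho^{L-2}\varphi(\varrho\mu_i)\quad(i\le r),\qquad \varphi(t)=(1+t)^{L-1}t^{2-L}. \tag{22}
$$
Here $\varphi\ge1$, and $\varphi$ tends to infinity at $0$ and at $\infty$. Hence the sublevel sets of $h$ on $\mathcal C$ are compact. Define $h_r=\min_{\mathcal C}h$.

Consider a sequence in $\mathcal C$ with $h\to\infty$. Then $\varphi(\varrho\mu_1)\to\infty$, since otherwise $\varrho$ and $h$ would be bounded along a subsequence. By (22), $\varphi(\varrho\mu_i)\to\infty$ for all $i$. After passing to a subsequence, each $\varrho\mu_i$ tends to $0$ or $\infty$. The limit $0$ forces $\Gamma_i\to L-1>1$, so it can occur only for $i=r$ in Case I. Write $\Pi=\mathbf g^{\mathsf t}\dot{\mathbf v}$, where $\mathbf g$ is non-negative and bounded by (14). There are two possibilities.

(A) All $\varrho\mu_i\to\infty$. Then $\Gamma_i\to0$, and (22) gives $\mu_i\asymp\mu_1\to\infty$. From $(I+\mathbf 1\mathbf g^{\mathsf t})^{-1}=I-\mathbf 1\mathbf g^{\mathsf t}/(1+\|\mathbf g\|_1)$ and (14),
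$$
\|\mathbf u\|_\infty=\|(I+\mathbf 1\mathbf g^{\mathsf t})\dot{\mathbf v}\|_\infty\ge\tfrac12\|\dot{\mathbf v}\|_\infty,\qquad \Big|\sum_\ell\gamma_{\ell i}z_{\ell i}\Big|\le2\Gamma_i\|\dot{\mathbf v}\|_\infty. \tag{23}
$$
By (16), $\nabla^2F\succ0$ eventually.

(B) We are in Case I and $\varrho\mu_r\to0$. Then $\gamma_{\ell r}\to1$, while $\gamma_{\ell i}\to0$ for $i<r$. By (15), $\det J=(2-L)(1+\sum_{i<r}g_i)+o(1)$, which is eventually negative.

Two distinct solutions of the same height cannot both have all $\mu_i$ large. Indeed, $p_\ell\ge1$ would give $\Gamma_i<1/4$ on the segment between them. Average (15) over this segment, with $\dot{\mathbf v}$ the difference of its endpoints. The average of $\mathbf g$ is non-negative, so the bounds (23) force $\dot{\mathbf v}=\mathbf 0$.

At each sufficiently large height, $\mathcal C$ therefore has at most one point with $\det J\ge0$, and $\nabla^2F\succ0$ there. In Case II, it has no other point at that height.

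*Step 4: Case I.* By Lemma 8, the matrix $[J,-\mathbf 1]$ has rank $r$ on $\mathcal C$. So $\mathcal C$ is a smooth curve without boundary. Orient it by the tangent field $(\operatorname{adj}(J)\mathbf 1,\det J)$. This field never vanishes: where $J$ is singular, $\operatorname{adj}(J)$ is a non-zero multiple of $\dot{\mathbf v}\boldsymbol\omega^{\mathsf t}$, and $\boldsymbol\omega^{\mathsf t}\mathbf 1>0$.

Along the curve, $h'$ has the sign of $\det J$. Where $h'=0$, the tangent $\mathbf v'$ is a non-zero null vector of $J$. Differentiating (13) twice and multiplying by $\boldsymbol\omega^{\mathsf t}$ gives
$$
h''\sum_i\omega_i=\sum_i\omega_i\,\nabla^2G_i[\mathbf v',\mathbf v']>0.
$$
Every critical point of $h$ on $\mathcal C$ is thus a strict local minimum. In particular, no component is a circle. Each component is a line, and $h\to\infty$ at both ends because sublevel sets are compact. The height has exactly one critical point on the component, with $\det J<0$ before it and $\det J>0$ after it.

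Each component therefore contains a point with $\det J>0$ at every large height. By Step 3 there is only one component. After its minimum, $\nabla^2F$ is non-singular and eventually positive definite, hence positive definite throughout. At the minimum it is positive semi-definite, and before the minimum its determinant is negative. This proves the lemma in Case I.

*Step 5: Case II.* Let $S=\{i\le r:y_i=y_r\}$, and let $V$ be the space of vectors that are constant on $S$. Then $G$ maps $V$ into $V$, and $\mathcal C\subset V\times\mathbb R$. On $\mathcal C$ we have $\Gamma_i<1$ for $i\notin S$. Where $\Gamma_r<1$, Lemma 8(a) shows that $J$ is invertible.

Suppose $\Gamma_r=1$. Let $\dot{\mathbf v}\in V$ satisfy $J\dot{\mathbf v}=\dot h\mathbf 1$ with $\dot h\in\{0,1\}$. By (15),
$$
\dot h=\sum_\ell(1-\gamma_{\ell r})\pi_\ell,\qquad (1-\Gamma_i)\dot v_i=\sum_\ell(\gamma_{\ell i}-\gamma_{\ell r})\pi_\ell,
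$$
so Lemma 7 applies. If $\dot h=0$, all $\pi_\ell$ vanish. Then $\dot v_i=0$ outside $S$, and (14) gives $\dot{\mathbf v}=\mathbf 0$. Thus $J$ is invertible on $V$. If $\dot h=1$, all $\pi_\ell$ are positive and $\dot v_i<0$ outside $S$. Then (14) gives $\dot v_r>0$, so $z_{\ell r}>0$ and $\dot\Gamma_r<0$.

Through each point of $\mathcal C$ there is therefore a locally unique solution branch $\mathbf v(h)\in V$. As $h$ increases, it stays in $\mathcal C$ and has $\Gamma_r<1$ after its starting point. By compactness of sublevel sets, it extends to all larger heights. Any two such branches agree at large heights by Step 3, and hence on their common domain by local uniqueness.

So $\mathcal C$ is a single branch over $[h_r,\infty)$. For $h>h_r$, the matrix $J$ is invertible, and $\nabla^2F\succ0$ follows from Step 3 and continuity. At $h_r$ we get $\nabla^2F\succeq0$. Step 1 excludes all other solutions. ∎

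**Lemma 10.** *We have $h_r\le h_{r+1}$ for $1\le r<r_*$.*

*Proof.* First let $y_1>\dots>y_{r+1}$. Take an ordered solution of rank $r+1$ and height $h_{r+1}$, and put $\Delta_\ell=x_{\ell,r+1}-1>0$. By (4), its first $r$ coordinates solve the rank $r$ system for the real widths $d_\ell+\Delta_\ell$. Equations (14), (15), (17), and (22), as well as Lemmas 7 and 8, hold with the same proofs for real widths that are at least $r$.

Let $t_0$ be the least $t\in[0,1]$ for which the rank $r$ system with widths $d_\ell+t\Delta_\ell$ has an ordered solution of height at most $h_{r+1}$. It exists by (22). Suppose $t_0>0$, and take an ordered solution of least height at $t_0$. There $J$ is singular, since otherwise the height could be lowered.

As $[J,-\mathbf 1]$ is onto, this solution extends to a smooth family $(\mathbf v(t),h(t))$ of ordered solutions for $t$ near $t_0$. From (4),
$$
\partial_tG_i=\sum_\ell(1-\gamma_{\ell i})\,c_\ell\Delta_\ell/p_\ell .
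$$
Lemma 8(b) gives $h'(t_0)\sum_i\omega_i=\sum_i\omega_i\,\partial_tG_i>0$. Thus $h(t)<h_{r+1}$ for $t$ slightly below $t_0$, a contradiction. Hence $t_0=0$ and $h_r\le h_{r+1}$.

For general singular values, fix $h>h_{r+1}$. The rank $r+1$ solution from Lemma 9 has invertible $J$ and $\Gamma_i<1$ for $i\le r$. It persists with these properties when $(y_1,\dots,y_{r+1})$ is perturbed slightly to a strictly decreasing vector. By the first part and Lemma 9, each perturbed system has an ordered rank $r$ solution of height $h$ with $\nabla^2F\succeq0$. By (22), these solutions have a limit point as the perturbation tends to zero. Hence $h\ge h_r$. ∎

### B.3 Proof of Theorem 3

Define $\eta_r$ by $\eta_r^{2L}d_L\|X\|^2=e^{-h_r}$. By Lemma 10, these levels are non-increasing.

*Necessary conditions.* Let $\theta$ be a critical point of rank $r\ge1$ with positive semi-definite Hessian. By Theorem 2(c), its singular pairs extend to a compact singular value decomposition of $Y_X$. Let $s_j$ be the coefficient of $WX$ on the pair with value $y_j$, with $s_j=0$ for unused pairs.

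Rotate the left singular vectors $i,j$ by an angle $t$, and rotate the right singular vectors $i,j$ by the same angle. Applying these rotations to $U_L$ and $U_0$ leaves $T$ unchanged. By (1), the loss changes by
$$
2(y_i-y_j)(s_i-s_j)\sin^2t.
$$
Hence $(y_i-y_j)(s_i-s_j)\ge0$ for all $i,j$. After relabeling pairs with equal singular values, the normal form is leading and $\mathbf s$ is ordered. By (6), $s_i^2=N\mu_i\prod_\ell(1-1/x_{\ell i})$, so $\boldsymbol\mu$ is ordered too.

Varying $\boldsymbol\mu$ with fixed frames shows that $\nabla^2F\succeq0$. By Lemma 9, $\eta\le\eta_r$ and $\boldsymbol\mu$ is the unique solution given there. This proves (c) and the necessity claims in (a) and (b).

*Sufficient conditions.* Let $\mathcal K=\{s_1\ge\dots\ge s_r>0\}$. We claim that, if $\mathbf s$ is a local minimizer of $F$ relative to $\mathcal K$, then every corresponding leading normal form $\theta$ is a local minimizer of $\mathcal L_R$.

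Let $\theta'$ be close to $\theta$, and let $\mathbf s'$ be the ordered non-zero singular values of its product with $X$. Then $\mathbf s'_{\le r}$ is close to $\mathbf s$, and the remaining entries are small. By Theorem 2, $T(\theta')\ge\Phi(\mathbf s')$.

Delete the directions $i>r$ from a normal form for $\mathbf s'$. By the polynomial structure established in Appendix B.1, this lowers $T$ by at least
$$
c\sum_{i>r}\sum_{\ell=1}^La_{\ell i}^2\ge c\sum_{i>r}(s_i')^{2/L}.
$$
The remaining value is at least $\Phi(\mathbf s'_{\le r})$. Von Neumann's trace inequality bounds the inner product of two matrices by that of their ordered singular values (Horn and Johnson, 2013). With (1), we obtain
$$
\mathcal L_R(\theta')\ge\|Y\|^2+F(\mathbf s'_{\le r})+\sum_{i>r}\Big(c\,(s_i')^{2/L}-2y_is_i'\Big).
$$
Since $2/L<1$, the last sum is non-negative for $\theta'$ close to $\theta$. This proves the claim. The same argument applies to $r=0$. For $r\ge1$ and $\eta<\eta_r$, Lemma 9 gives $\nabla^2F\succ0$, which completes (a).

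*The critical level.* At $\eta=\eta_r$, each leading normal form given by Lemma 9 is a limit of local minimizers as $\eta\uparrow\eta_r$. Its Hessian is therefore positive semi-definite.

Suppose it were a local minimizer. Its $\mathbf s$ would then be a local minimizer of $F$ on $\mathcal K$. By the claim and the necessary conditions, $F$ has no other local minimizer on $\mathcal K$, so this one is strict. As $F$ is jointly continuous in $(\mathbf s,\eta)$, it would still have a local minimizer on $\mathcal K$ for $\eta$ slightly above $\eta_r$. By the claim, this contradicts (c). ∎

### B.4 Proof of Corollary 4

Let $t_*=1-2/L$ and $C_L=\max_{t\in[0,1]}t^\nu(1-t)=(2/L)t_*^\nu$. Write $x_i=1/(1-t_i)$ and $\lambda=\sqrt Kp^\nu$. Then (9) reads $x_i=y_it_i^\nu/\lambda$, and $\Gamma_i\le1$ is equivalent to $t_i\ge t_*$. Recall that $h_r=\min_{\mathcal C}h$.

Every point of $\mathcal C$ has $\lambda\le C_Ly_r$ and $t_i\ge t_*$ for $i<r$. Thus $x_i\ge Ly_i/(2y_r)$ for $i<r$, and $x_r\ge1$. Substituting into $\sqrt K=\lambda p^{-\nu}$ gives the lower bound on $\bar p$.

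Conversely, set $\lambda=C_Ly_r$ and let $t_i\ge t_*$ solve $y_it_i^\nu(1-t_i)=\lambda$. Define $p$ by (9), $\mu_i=x_i(x_i-1)/p$, and $\sqrt K=\lambda p^{-\nu}$. This is a point of $\mathcal C$ with $x_r=L/2$. Since $t_*^\nu=(1+1/\nu)^{-\nu}\ge1/e$, it satisfies $x_i\le y_i/\lambda\le eLy_i/(2y_r)$. This gives the upper bound on $\bar p$. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Corollary 5

The loss does not increase along the flow, so all $A_\ell$ stay bounded by Lemma 1(a). The gradient with respect to $W_1$ has $X^{\mathsf t}$ as a right factor, so $W_1(I-XX^+)$ is constant. Every trajectory is therefore bounded and exists for all positive times.

We use two published results. A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984). If the gradient flow of a $C^2$ function exists for all positive times, then the initial values from which it converges to a strict saddle form a null set (Bah et al., 2022). By Theorem 3, every other critical point is one of the listed local minimizers. ∎

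### C.2 Proof of Corollary 6

For branch $j$, the singular value of the projected partial residual is $|\hat w_j|\,\|X_j\|$. Moreover, $\sqrt K=\eta^L\|X_j\|$ and $f(\mu)=(1+\mu)^{L-1}\mu^{1-L/2}$. A parameter is critical exactly when it is critical in each branch. Theorem 2(c) thus gives (a).

The function $f$ tends to infinity at $0$ and $\infty$, and its derivative has the sign of $\mu-(1-2/L)$. By Lemma 9 and Theorem 3, a non-zero critical point of one branch is a local minimizer of that branch exactly when $\mu_j>1-2/L$. A local minimizer of the whole loss is one in each branch. Since $|w_j|=\eta^L\mu_j^{L/2}$, part (b) follows.

For orthogonal rows, $\hat w_j$ does not depend on the weights, and the loss is a sum of branch losses plus a constant. Each branch has the locally optimal value $w_j=0$. It has exactly one further such value if $|\hat w_j|>\eta^Lf(1-2/L)$, and none otherwise. This proves (c). ∎
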